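# GLOBAL STEP COUNTS FOR NEWTON'S METHOD ON STRONGLY MONOTONE QUADRATIC GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a quadratic map that is strongly monotone on a closed convex set $C\subseteq\mathbb R^n$. We ask how many damped Newton steps are needed to solve $0\in f(x)+N_C(x)$ from an arbitrary point of $C$.

If $f$ is the gradient of a cubic, an exact or Armijo line search halves the optimality gap every $O\big(n\log(2+\log\kappa/\log(n+1))\big)$ steps. Here $\kappa$ compares the Hessians on the initial level set. For exact line search, with $n\ge3$ and $\kappa$ above a fixed power of $n$, this bound is attained up to a constant. Reducing the gap by a factor $\varepsilon$ can take order $n\log(1/\varepsilon)$ steps.

If $f$ is not a gradient, an explicit damping reaches the region of quadratic convergence in $O(\sigma n\log(2+a))$ steps. Here $a$ is a Kantorovich number of the starting point, and $\sigma$ measures the asymmetry of the variation of $f'$. One may take $\sigma=1$ when $f$ is a gradient plus a linear map.

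AMS Subject Classifications: 90C33, 90C53, 49M15, 90C60

Key Words: Generalized Equations, Newton's Method, Line Search, Iteration Complexity

## Significance and Explanation

Newton's method is fast near a solution. Far from one, its known guarantees deteriorate as a power of the condition number. We show that they need not do so for strongly convex cubic programs and for a related class of equilibrium problems. A short Newton step teaches the next Jacobian about a direction that the present one misjudged, and there are only $n$ independent directions to learn. The number of steps is therefore governed by the dimension, and the conditioning enters only through a logarithm or an iterated logarithm.

---

## 1. Introduction.

Josephy [5] solves the generalized equation $0\in f(x)+N_C(x)$ by linearizing $f$ and leaving $C$ intact. His two convergence theorems rest on Robinson's strong regularity [12], and both are local. His first numerical example, due to Kojima, has a quadratic $f$. From three starting points well away from the solution it took four, five and six steps. This prompts a question that the local theory does not address:

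*If $f$ is quadratic, how many Newton steps are needed from an arbitrary point of $C$?*

We assume that $f$ is strongly monotone on $C$, so that every step is defined. (Kojima's map is not monotone, and serves only as motivation.) For ordinary equations the question is then empty, since a quadratic map that is monotone on all of $\mathbb R^n$ is affine. It has content only in the presence of $C$.

Global convergence with a line search was proved by Marcotte and Dussault [8] and by Taji, Fukushima and Ibaraki [13]. The global step counts known to me for Newton's method and its regularized versions are polynomial in a condition number. For gradients, Karimireddy, Stich and Jaggi [6] give a bound polynomial in the ratio $\kappa$ of Hessians. Cubic regularization [11] needs about $a^{1/2}$ steps, where $a$ is the Kantorovich number of Corollary 1 below. The best exponent for general Lipschitz Hessians in unrestricted dimension is $2/7$ [1].

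We show that for cubic objectives the unmodified method, with a standard line search, depends on $\kappa$ only through $\log\log\kappa$. The price is a factor $n$. Both dependences are necessary for exact line search. For quadratic maps that are not gradients we obtain a bound logarithmic in $a$ and linear in an asymmetry parameter $\sigma$.

The polynomial solvability of these problems is not new. A convex cubic is compatible with its domain in the sense of Nesterov and Nemirovskii [10]. Interior point methods therefore solve it with $O(\sqrt\nu\log(1/\varepsilon))$ linear systems, given a barrier of parameter $\nu$; see [14] for a recent treatment. Our subject is Josephy's iteration itself, which uses no barrier and no regularization.

Several ingredients are borrowed. The logarithm of a determinant is a familiar potential in quasi-Newton theory [2]. Charging bad steps to the growth of weights is the idea of width reduction [3]. The maximal determinant lemma is due to Kiefer and Wolfowitz [7], and the step length of Theorem 2 is modelled on the damped step of [10].

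Two points remain open. For small $\varepsilon$, our upper and lower bounds differ by an iterated logarithm. Also, we do not know whether $\sigma$ can be removed; as it stands, Theorem 2 gives nothing useful for Kuhn-Tucker systems with quadratic constraints.

Section 2 defines the problems and section 3 the step lengths. The upper bounds are proved in section 4, and the lower bounds in section 5.

## 2. Quadratic Generalized Equations.

Throughout, $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $f$ is continuously differentiable near $C$. We write
$$H_x=\tfrac12\big(f'(x)+f'(x)^T\big),\qquad B[v]=\langle Bv,v\rangle .$$
Our standing assumption is that, for some $\mu>0$,
$$H_x\succeq\mu I\quad\text{for all }x\in C. \tag{1}$$
The generalized equation then has a unique solution $x^*$. Each of its linearizations at a point of $C$ also has a unique solution, which is strongly regular with constant $1/\mu$ (see [4]).

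**Definition 1.** The *Newton point* of $x\in C$ is the point $z\in C$ such that, with $d=z-x$,
$$\langle f(x)+f'(x)d,\;v-z\rangle\ge0\quad\text{for all }v\in C. \tag{2}$$
A *damped Newton step* replaces $x$ by $x+td$, where $0<t\le1$.

Put $\delta=-\langle f(x),d\rangle$. Taking $v=x$ in (2) gives
$$\delta\ge H_x[d]. \tag{3}$$
When $f=\nabla\varphi$, the Newton point minimizes over $C$ the quadratic Taylor model of $\varphi$ at $x$. In that case we call $\Delta(x)=\varphi(x)-\varphi(x^*)$ the *gap*.

The following property says that the Jacobian may grow abruptly along a step, but can decay only gradually.

**Definition 2.** Let $q\ge1$. The map $f$ is *persistent of order $q$* on $C$ if
$$H_{x+t(y-x)}\succeq(1-t)^qH_x\quad\text{for all }x,y\in C,\ t\in[0,1].$$

**Example 1.** If $f$ is quadratic, then $H_{x+t(y-x)}=(1-t)H_x+tH_y$. By (1), $f$ is persistent of order 1.

**Example 2.** Let $\varphi$ be a convex quadratic plus $\sum_i g_i(\ell_i(x))$. Suppose each $\ell_i$ is affine and nonnegative on $C$, and each $g_i$ is a polynomial of degree at most $q+2$ with nonnegative coefficients. For $u,v\ge0$ we have $g_i''((1-t)u+tv)\ge(1-t)^qg_i''(u)$. Hence $\nabla\varphi$ is persistent of order $q$. Traffic assignment with polynomial link costs has this form.

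For maps that are not gradients we need a measure of asymmetry.

**Definition 3.** The map $f$ has *asymmetry at most $\sigma$*, where $\sigma\ge1$, if for all $x,y\in C$ and $v,w\in\mathbb R^n$,
$$\big|\langle (f'(y)-f'(x))v,w\rangle\big|\le\sigma\,\big((H_x+H_y)[v]\big)^{1/2}\big((H_x+H_y)[w]\big)^{1/2}.$$

If $f(x)=\nabla\varphi(x)+Ax$, with $A$ an arbitrary matrix, then $f'(y)-f'(x)=H_y-H_x$. The Cauchy-Schwarz inequality shows that $\sigma=1$ will do, however large the skew part of $A$ may be.

## 3. Step Lengths.

Damping cannot be dispensed with, even for a cubic on a triangle.

**Example 3.** Let $C$ be the triangle with vertices $e_1,e_2,e_3$, regarded as a subset of its own plane. Let
$$\varphi(x)=\tfrac53(x_1^3+x_2^3+x_3^3)+2(x_1^2x_2+x_2^2x_3+x_3^2x_1)-x_1x_2x_3 .$$
At $e_1$ the gradient is $(5,2,0)$, and the Hessian has rows $(10,4,0)$, $(4,0,-1)$, $(0,-1,4)$. In the basis $e_2-e_1$, $e_3-e_1$ this Hessian is $\begin{pmatrix}2&5\\5&14\end{pmatrix}$, which is positive definite. By cyclic symmetry and Example 1, (1) holds on $C$.

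The linearization at $e_1$ takes the value $(-1,-2,-1)$ at $e_2$, so $e_2$ is the Newton point of $e_1$. Thus the undamped method cycles through the three vertices.

For the rest of this section, $f=\nabla\varphi$ is persistent of order $q$, and $\tau=1/(2q)$.

**Lemma 1.** Let $x,y\in C$, and put $\psi(r)=\varphi(x+r(y-x))$.

(i) $\psi''(r')\ge\frac12\psi''(r)$ whenever $0\le r\le r'\le\tau$.

(ii) If $\Delta(x)\le\Delta$ and $\Delta(y)\le\Delta$, then $H_x[y-x]\le64q^2\Delta$.

(iii) The Newton point of $x$ satisfies $\delta\ge2\Delta(x)/(q+2)$.

*Proof.* Apply Definition 2 on the segment from $x+r(y-x)$ to $y$. This gives
$$\psi''(r')\ge\Big(\frac{1-r'}{1-r}\Big)^q\psi''(r)\ge(1-q\tau)\psi''(r),$$
which is (i).

For (ii), the values of $\psi-\varphi(x^*)$ on $[0,1]$ lie in $[0,\Delta]$. Hence, by (i),
$$2\Delta\ge\psi(0)-2\psi(\tau/2)+\psi(\tau)\ge\tfrac{\tau^2}{8}H_x[y-x].$$

For (iii), let $v=x^*-x$. Taylor's formula and Definition 2 give
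$$-\Delta(x)\ge\langle f(x),v\rangle+H_x[v]/(q+2).$$
With $\theta=2/(q+2)$, it follows that $\langle f(x),\theta v\rangle+\frac12H_x[\theta v]\le-\theta\Delta(x)$. The Newton point minimizes the model, so $-\delta+\frac12H_x[d]\le-\theta\Delta(x)$. ∎

**Definition 4.** Let $\bar t=\min\{t,\tau\}$. A step length $t\in(0,1]$ is *acceptable* if
$$\varphi(x+td)\le\varphi(x)-\bar t\delta/6 \tag{4}$$
and
$$t\ge\tau\quad\text{or}\quad H_{x+td}[d]\ge\delta/(4t). \tag{5}$$

**Lemma 2.** Let $\psi(t)=\varphi(x+td)$, with $d\ne0$. The following step lengths are acceptable:

(i) (exact search) the minimizer of $\psi$ on $[0,1]$;

(ii) (Wolfe search) any $t\in(0,1]$ with $\psi(t)\le\psi(0)-t\delta/6$ and either $t=1$ or $\psi'(t)\ge-\delta/2$;

(iii) (Armijo search, for cubic $\varphi$) the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $\psi(t)\le\psi(0)-t\delta/6$.

*Proof.* In cases (i) and (ii), if $t<\tau$ then $\psi'(t)\ge-\delta/2$. Lemma 1(i) gives $\delta/2\le\int_0^t\psi''\le2t\psi''(t)$, which is (5).

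Relation (4) needs proof only in case (i). There $\int_0^{\bar t}\psi''\le\delta$. By Lemma 1(i), $\psi''\le8\delta/(3\bar t)$ on $[0,\bar t/4]$. Hence
$$\psi(t)\le\psi(\bar t/4)\le\psi(0)-\bar t\delta/4+\bar t\delta/12 .$$

In case (iii), write $\psi(t)-\psi(0)=-\delta t+ht^2/2+\gamma t^3/6$, where $h\le\delta$ by (3). If $\gamma\le0$, then $t=1$ passes the test. So if $t<1$, then $\gamma>0$ and $2t$ failed the test. This gives $2t(h+\frac23\gamma t)>\frac53\delta$, and therefore $\psi''(t)=h+\gamma t>5\delta/(6t)$. ∎

## 4. The Number of Newton Steps.

Theorem 1 treats gradients. By (3) and (5), a very short step multiplies the Hessian, in the direction of the step, by a large factor. By persistence, little of this gain is lost until real progress has been made. A determinant can absorb only so many gains. To keep the condition number out of the count, we sort the steps by their progress and use a differently regularized determinant for each class.

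Theorem 2 treats quadratic maps that need not be gradients. There is no objective to search on, so the step length is computed from the Jacobians at $x$ and at the Newton point. A single determinant then suffices.

The matrix facts that we use are collected in the appendix. The letter $c$ denotes absolute constants, which we have not tried to optimize.

**Theorem 1.** Let $f=\nabla\varphi$ satisfy (1) and be persistent of order $q$. Let $x_0\in C$, and define
$$S=\{x\in C\mid\varphi(x)\le\varphi(x_0)\},\qquad \kappa=\max\{H_y[v]/H_x[v]\;\mid\; x,y\in S,\ v\ne0\}.$$
Let $\{x_k\}$ be generated by damped Newton steps of acceptable length. Then $\Delta(x_{k+m})\le\frac12\Delta(x_k)$ for all $k$, provided that
$$m\ge c\,q^2\,n\,\log\Big(2+\frac{\log\kappa}{\log(n+1)}\Big).$$

*Proof.* The level sets shrink, so it suffices to treat $k=0$. Put $\Delta=\Delta(x_0)$, and suppose that $\Delta(x_k)>\Delta/2$ for $k=0,\dots,m-1$. We bound $m$. Define
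$$s_k=x_{k+1}-x_k,\qquad \pi_k=\bar t_k\delta_k/\Delta,\qquad \eta_0=1/(784q^2n).$$
Let $P$ be a matrix of largest determinant in the convex hull of the compact set $\{H_x\mid x\in S\}$. The following relations hold:
$$\textstyle\sum_k\pi_k\le6, \tag{6}$$
$$\bar t_k\le3q\pi_k, \tag{7}$$
$$\operatorname{tr}(P^{-1}H_x)\le n\quad\text{for }x\in S, \tag{8}$$
$$P[s_k]\le256q^2\Delta. \tag{9}$$
Relation (6) follows by summing (4). Lemma 1(iii) gives $\delta_k\ge\Delta/(3q)$, which is (7). Relation (8) is Lemma A.1. For any $x\in S$, Lemma 1(ii) gives
$$H_x[s_k]^{1/2}\le H_x[x_{k+1}-x]^{1/2}+H_x[x_k-x]^{1/2}\le16q\Delta^{1/2}.$$
Since $P$ is an average of such matrices $H_x$, (9) follows.

Call step $k$ *poor* if $\pi_k\le\eta_0$. By (6), at most $6/\eta_0=4704q^2n$ steps are not poor. By (7), a poor step has $t_k=\bar t_k<\tau/2$. Then (5) and (3) give
$$\delta_k/(4t_k)\le H_{x_{k+1}}[d_k]\le\kappa H_{x_k}[d_k]\le\kappa\delta_k .$$
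Together with (7), this shows that every poor step satisfies
$$\pi_k\ge1/(12q\kappa). \tag{10}$$

Next we divide the steps into blocks. Group the indices $k$ according to the integer part of $(2/\tau)\sum_{j<k}\bar t_j$. By (6) and (7), there are at most $72q^2+1$ groups. Remove the last step of a group if it is not poor, and call what remains a *block*. Every poor step lies in a block. A block consists of consecutive steps whose lengths sum to at most $\tau$.

Fix a block, consisting of steps $i,\dots,j$. For $i\le k\le j+1$ put
$$B_k=H_{x_k}\Big/\prod_{l=i}^{k-1}(1-t_l)^q .$$
The product is at least $1-q\tau=\frac12$. Hence persistence yields
$$B_k\preceq B_{k+1},\qquad H_{x_k}\preceq B_k\preceq2H_{x_k}. \tag{11}$$

We claim that for each $\eta\in(0,\eta_0]$, at most $10n$ steps of the block satisfy $\eta^2<\pi_k\le\eta$. Put $\beta=\eta^4/(256q^2)$. For such a step,
$$B_k[s_k]\le2t_k^2\delta_k=2t_k\pi_k\Delta\le6q\pi_k^2\Delta\qquad\text{by (11), (3), (7)},$$
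$$\beta P[s_k]\le\eta^4\Delta\le\pi_k^2\Delta\qquad\text{by (9)},$$
$$B_{k+1}[s_k]\ge t_k\delta_k/4=\pi_k\Delta/4\qquad\text{by (11), (5)}.$$
Therefore, by Lemma A.2,
$$\frac{\det(B_{k+1}+\beta P)}{\det(B_k+\beta P)}\ge\frac1{28q\pi_k}\ge\eta^{-1/2}.$$
At every other step of the block this ratio is at least 1, by (11). On the other hand, (8), (11) and Lemma A.3 give
$$\frac{\det(B_{j+1}+\beta P)}{\det(B_i+\beta P)}\le\frac{\det(B_{j+1}+\beta P)}{\det(\beta P)}\le(1+2/\beta)^n\le\eta^{-5n}.$$
The claim follows.

Apply the claim with $\eta=\eta_0^{2^l}$ for $l=0,1,2,\dots$. These classes cover all poor steps. By (10), class $l$ is empty unless $2^l\log(1/\eta_0)\le\log(12q\kappa)$. Since $1/\eta_0\ge\max\{12q,n+1\}$, this requires $2^l\le1+\log\kappa/\log(n+1)$. Thus
$$m\le4704q^2n+10n(72q^2+1)\Big(1+\log_2\Big(1+\frac{\log\kappa}{\log(n+1)}\Big)\Big).\qquad∎$$

Josephy's domain of attraction theorem [5, Theorem 1] requires $b\|x-x^*\|/\mu<2/3$, where $b$ is a Lipschitz constant of $f'$.

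**Corollary 1.** Let $\varphi$ be a cubic satisfying (1). Put $r=(2\Delta(x_0)/\mu)^{1/2}$ and $a=br/\mu$. With any of the searches of Lemma 2, we have $b\|x_k-x^*\|/\mu<2/3$ for all
$$k\ge c\,n\log(2+a)\log\log(4+a).$$

*Proof.* On $C$ we have $\|x-x^*\|^2\le2\Delta(x)/\mu$. Hence $S$ has diameter at most $2r$, and $\kappa\le1+2a$. Also, $O(\log(2+a))$ halvings of the gap suffice. ∎

**Theorem 2.** Let $f$ be quadratic, satisfy (1), and have asymmetry at most $\sigma$. Let $b$ be a Lipschitz constant of $f'$. For $x\in C$ with Newton point $z$, define
$$\Lambda=\big\|H_x^{-1/2}\big(f'(z)-f'(x)\big)H_x^{-1/2}\big\|,\qquad t=\frac1{1+\Lambda}.$$
Let $\{x_k\}$ be generated from $x_0\in C$ with these step lengths. Put $r=(\langle f(x_0),x_0-x^*\rangle/\mu)^{1/2}$ and $a=br/\mu$. Then
$$\|x_k-x^*\|\le r\,(1+2a)^{1/4}\exp\Big(-\frac{k}{12\sigma(n+1)}\Big). \tag{12}$$
Moreover, whenever $b\|x_k-x^*\|\le\mu$,
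$$\|x_{k+1}-x^*\|\le(2b/\mu)\|x_k-x^*\|^2. \tag{13}$$

*Proof.* For a single step, define
$$e=x-x^*,\quad W(x)=\langle f(x),e\rangle,\quad h=H_x[d],\quad g=f(x)+f'(x)d .$$
Since $f$ is quadratic, $W(x)=\langle f(x^*),e\rangle+\frac12(H_x+H_{x^*})[e]$. The first term is nonnegative, so
$$W(x)\ge\mu\|e\|^2,\qquad W(x)\ge\tfrac12H_x[e]. \tag{14}$$

We first show that
$$W(x+td)\le(1-t)^{1/2}W(x). \tag{15}$$
We have
$$f(x+td)=(1-t)f(x)+tg+\tfrac12t^2(f'(z)-f'(x))d .$$
Pair this with $e+td=(1-t)e+t(z-x^*)$. The first two terms contribute
$$(1-t)W(x)+t\langle g,z-x^*\rangle-t(1-t)h,$$
and $\langle g,z-x^*\rangle\le0$ by (2). Since $t\Lambda=1-t$, relation (14) bounds the contribution of the third term by
$$\tfrac12t(1-t)\,h^{1/2}\big((2W(x))^{1/2}+th^{1/2}\big)\le\tfrac12t(1-t)\big(W(x)+\tfrac32h\big).$$
Hence $W(x+td)\le(1-t)(1+t/2)W(x)$. As $(1-t)(1+t/2)^2\le1$, (15) holds. In particular, a step with $t=1$ lands on $x^*$, so we may assume $t<1$.

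Next we show that
$$\frac{\det H_{x+td}}{\det H_x}\ge(1-t)^{n+1}\Big(1+\frac1{2\sigma}\Big). \tag{16}$$
Let $\nu$ be the largest eigenvalue of $H_x^{-1}H_z$. Definition 3 gives $\Lambda\le\sigma(1+\nu)$. By Example 1, the left side of (16) is at least
$$(1-t)^{n-1}(1-t+t\nu)=(1-t)^n(1+\nu/\Lambda).$$
If $\nu\ge1$, then $\nu/\Lambda\ge1/(2\sigma)$. If $\nu<1$, then $1/(1-t)=1+1/\Lambda\ge1+1/(2\sigma)$. In either case (16) follows.

By (14) and (15), all iterates lie within distance $r$ of $x^*$. Hence $H_{x_k}\preceq(1+2a)H_{x_0}$. Put $\lambda_k=\prod_{j<k}(1-t_j)$. Multiplying the inequalities (16) gives
$$\lambda_k^{\,n+1}\le(1+2a)^n\Big(1+\frac1{2\sigma}\Big)^{-k}\le(1+2a)^ne^{-k/(3\sigma)} .$$
By (14) and (15), $\|x_k-x^*\|\le r\lambda_k^{1/4}$. This proves (12).

Finally, (1) and (2) give the usual estimate $\|z-x^*\|\le b\|e\|^2/(2\mu)$. If $b\|e\|\le\mu$, then $\|d\|\le\frac32\|e\|$, and $1-t\le\Lambda\le b\|d\|/\mu$. Now (13) follows from $\|e+td\|\le(1-t)\|e\|+\|z-x^*\|$. ∎

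## 5. Worst-Case Problems.

No choice of step lengths avoids the factor $n$. The following example adapts a standard hard function [9].

**Example 4.** Let $C=\{x\mid x_1\ge\dots\ge x_n\ge0\}$. Put $u_i=x_i-x_{i+1}$, with $x_{n+1}=0$, and let
$$\varphi(x)=\sum_i\big(\tfrac13u_i^3-u_i\big)+\frac{\|x\|^2}{6n^2}.$$
Suppose $x$ vanishes beyond coordinate $k$. Then the coordinates beyond $k+1$ enter the quadratic model only through the last term, so they vanish at the Newton point. Starting from the origin, the $k$-th iterate therefore has $\varphi\ge-2k/3$. The point with all $u_i=1$ has $\varphi\le-n/2$. Thus at least $3n/8$ steps are needed to halve the gap.

The next theorem shows more. The iterated logarithm in Theorem 1 is genuine, and the cost of order $n$ can recur at every scale of accuracy.

**Theorem 3.** There is an absolute constant $c$ such that the following hold for every $n\ge3$. In each part, $\varphi$ is a cubic satisfying (1) on a polytope $C\subset\mathbb R^n$, and exact line search is used.

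(a) For each $\bar\kappa\ge n^c$ there are $\varphi,C,x_0$ with $\kappa\le\bar\kappa$ for which halving the gap takes at least $c^{-1}n\log(2+\log\bar\kappa/\log n)$ steps.

(b) For each $\varepsilon\in(0,\frac12]$ there are $\varphi,C,x_0$ with $\kappa\le cn^8/\varepsilon$ for which reaching $\Delta(x_k)\le\varepsilon\Delta(x_0)$ takes at least $c^{-1}n\log(1/\varepsilon)$ steps.

*Proof.* The polytope will have distant vertices, called decoys. Each looks attractive to the quadratic model until a very short step has been taken toward it.

*The problem.* Let $N=n-2$, and write points as $(u,w,y)\in\mathbb R\times\mathbb R\times\mathbb R^N$. Let $R$ and $J$ be positive integers, at least one of which equals 1. Define
$$\alpha=\frac1{1000NR},\qquad M=(100/\alpha)^2,\qquad T(u,w,y)=\Big(\frac u4,\frac w{64},\frac y4\Big),\qquad G=(1,1,0).$$
For $m=(\rho-1)N+i$, with $1\le\rho\le R$ and $1\le i\le N$, define
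$$i(m)=i,\qquad Y_m=M^{5^{R-\rho}},\qquad\alpha_m=(NR+1-m)\alpha,$$
$$D_m=\big(\tfrac14,\ \tfrac1{64}-\alpha_m,\ Y_me_{i}\big).$$
Thus $\alpha\le\alpha_m\le0.001$, $M\ge10^{10}$, and $NRM^{-3/2}=10^{-5}/M$.

Let $C$ be the convex hull of the points $T^jG$ for $0\le j\le14J$ and the decoys $T^{14j}D_m$ for $0\le j<J$. We call all these points vertices. Put
$$\varphi_0=\tfrac13u^3+w+\tfrac13\sum_iy_i^3,\qquad\varphi=\varphi_0+\tfrac\mu2\|\cdot\|^2,\qquad\mu=64^{-14J}Y_1^{-4},\qquad x_0=G .$$
All coordinates are nonnegative on $C$, so (1) holds. On $S$ we have $u\le1$ and $y_i\le1.6$, so $\kappa\le4/\mu$.

*Rescaling.* We have $\varphi_0\circ T=\varphi_0/64$. To work *at level $j$* means to substitute $T^jv$ for $v$ and multiply the objective by $64^j$. This changes neither Newton points nor line searches. At each level $0\le j\le14J$, the objective is $\varphi_0+\frac12E[\cdot]$. Here $E$ is a positive diagonal matrix with $|\langle Ev,v'\rangle|\le1/M$ for $v,v'$ in the rescaled polytope.

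Let $x=(u,w,y)$ be the current point, and let $z=(u^+,w^+,y^+)$ be a candidate for its Newton point. For $v=(v_u,v_w,v_y)$ put
$$\lambda(v)=\langle f(x)+f'(x)(z-x),v\rangle=p_0v_u+v_w+\sum_ip_iv_{y,i}+\langle Ez,v\rangle,$$
$$p_0=2uu^+-u^2,\qquad p_i=2y_iy_i^+-y_i^2\ge-y_i^2 .$$
By (2), $z$ is the Newton point exactly when the vertices that carry positive weight in $z$ minimize $\lambda$ over all vertices.

Suppose that $|p_0+\frac12|\le0.01$. Direct substitution gives
$$\lambda(TG)<-0.1<\lambda(T^jG)\quad\text{for all integers }j\ne1 \text{ that occur}. \tag{17}$$
If also $R=1$ and $Mp_i\ge-K$ for all $i$, then, with $s=4^{-j}$,
$$\lambda(T^jD_m)\ge0.014s^3-(K+0.13)s-1/M .$$
Consequently
$$\lambda(T^jD_m)>-0.1\quad\text{if}\quad\begin{cases}K=3000\ \text{ and }\ (j\le-5\text{ or }j\ge9),\ \text{ or}\\ K=0\ \text{ and }\ (j\le-5\text{ or }j\ge1).\end{cases} \tag{18}$$

*A wave of short steps.* Suppose the iterate is $G$ at a level $14j$, where $j<J$. We show by induction that the next $NR$ steps have length at most $2M^{-3/2}$, and that after $m$ of them:

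(19) $u$ and $w$ are within $10^{-6}$ of 1;

(20) $y_i=0$ if $i$ is not among $i(1),\dots,i(m)$; otherwise $1\le Y_ly_i^2\le2$, where $l\le m$ is the last index with $i(l)=i$.

Consider step $m+1$. Write $D=D_{m+1}$, $Y=Y_{m+1}$ and $i=i(m+1)$. By (20),
$$y_{i(l)}^2\le2Y_l^{-5}\quad\text{for all }l>m. \tag{21}$$
Let $z$ solve the linearized problem over the convex hull of $D_1,\dots,D_{m+1}$. Then $u^+=\frac14$, so $|p_0+\frac12|\le0.01$. Put $\rho_l=-\alpha_l+Y_lp_{i(l)}$. Up to an error of at most $2/M$, we have $\lambda(D_l)-\lambda(D_{l'})=\rho_l-\rho_{l'}$ and $\lambda(D_l)-\lambda(TG)=\rho_l$.

We first check that
$$\rho_{m+1}\le-\alpha_{m+1}+3M^{-1/2}. \tag{22}$$
If no earlier $D_l$ with $i(l)=i$ has positive weight, then $y_i^+\le Y$. By (21), $Yp_i\le2y_iY^2\le3M^{-1/2}$. If such a $D_l$ has positive weight, then $\lambda(D_l)\le\lambda(D)$ gives $(Y_l-Y)p_i\le0.002$. Since $Y_l\ge Y^5$, (22) again follows.

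Now let $D_l$, with $l\le m$, have positive weight, and put $i'=i(l)$. Then $\rho_l\le\rho_{m+1}+2/M\le0$. By (20), $p_{i'}\le0.001/Y_l\le0.001y_{i'}^2$, and so $y_{i'}^+\le0.51y_{i'}$. It follows that the earlier decoys have total weight at most $NM^{-3/2}$. Hence $D$ carries the remaining weight, and
$$0.999Y\le y_i^+\le Y,\qquad y_{i'}^+\le0.51y_{i'}\quad\text{for }i'\ne i .$$

For $l>m+1$, (21) gives $\rho_l\ge-\alpha_{m+1}+\alpha-2M^{-4}$. Since $M^{-1/2}=\alpha/100$, (22) shows that $\lambda(D_l)>\lambda(D)$, and also that $\lambda(TG)>\lambda(D)$. The remaining vertices are covered by (17) and (18); decoys of other levels exist only when $R=1$. Thus $z$ is the Newton point.

Let $d_i=y_i^+-y_i$, so that $0.99Y\le d_i\le Y$. The derivative of the objective along the step has the form
$$(y_i+td_i)^2d_i-\gamma(t).$$
The coordinates $u$ and $w$ contribute $(u+t(\frac14-u))^2(u-\frac14)+(w-w^+)$ to $\gamma(t)$. All other contributions total at most $3/M$ in absolute value. Hence $0.9\le\gamma\le1.74$ on $[0,1]$, and $\gamma(t)\ge1.73$ for $t\le2M^{-3/2}$.

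The derivative is negative at $0$ and positive at $1$. At its zero we have $t^2d_i^3\le1.74$, so $t\le2M^{-3/2}$. The new value of $Yy_i^2$ then lies in $[1.73,1.76]$. Each other $y_{i'}$ is multiplied by a factor in $[1-2M^{-3/2},1]$, and $u,w$ move by at most $2M^{-3/2}$. These changes occur at most $NR$ times, so (19) and (20) persist throughout the wave.

*The return, when $R=1$.* We show that the next 14 steps have length 1 and lead to $G$ at level $14(j+1)$. After $k$ of these steps we work at level $14j+k$. The decoys just used are then $T^{-k}D_i$. We claim that for $k\le5$,
$$\text{(19) holds,}\qquad My_i^2\le2(4.2)^k\le3000\quad\text{for all }i. \tag{23}$$
For $k=0$ this was proved above.

Let $k\le4$, and let $z$ solve the linearized problem over the convex hull of $TG$ and the points $T^{-k}D_i$. Suppose $T^{-k}D_i$ has positive weight, so that $\lambda(T^{-k}D_i)\le\lambda(TG)$. If $k=0$, this gives $Mp_i\le0.002\le0.002My_i^2$, by (20). If $k\ge1$, put $s=4^k$ and use $p_0\ge-1.01$ to obtain
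$$sMp_i\le\tfrac{1.01}{4}(s-1)-0.0146s^3+\tfrac1{64}+\tfrac2M<0 .$$
In all cases, then, $y_i^+\le0.51y_i$.

The decoys therefore have total weight at most $30NM^{-3/2}\le3\cdot10^{-14}$. So $TG$ has positive weight, and $(4u^+,64w^+)$ is within $10^{-6}$ of $(1,1)$ in each coordinate. By (17) and (18), $z$ is the Newton point. We have $z\le x$ coordinatewise, and the gradient is nonnegative on $C$, so the exact step length is 1. Passing to the next level multiplies $y^+$ by 4. Since $(4\cdot0.51)^2\le4.2$, (23) holds for $k+1$.

For $k=5$, relations (17) and (18) with $K=3000$ show that the Newton point is $TG$. The step length is again 1. For $6\le k\le13$ the iterate is $G$, and (17) and (18) with $K=0$ give the same conclusion. This completes the return.

*The count.* Throughout a wave, the objective at its level is at least $1.33$, while its value at $TG$ is below $0.03$. So the gap is at least $1.3\cdot64^{-14j}$ during the wave at level $14j$. Also $\Delta(x_0)\le1.34$.

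For (a), take $J=1$. The gap is not halved during the first $NR$ steps, and $\log\kappa\le c'\,6^R\log n$ for an absolute constant $c'$. Choose $R$ as large as $\bar\kappa$ permits.

For (b), take $R=1$ and $J=\max\{1,\lfloor\log(1/\varepsilon)/\log64^{14}\rfloor\}$. After $NJ$ steps the gap is still at least $1.3\cdot64^{-14(J-1)}>\varepsilon\Delta(x_0)$. Finally, $\kappa\le4\cdot64^{14J}(10^5N)^8\le cn^8/\varepsilon$. ∎

## APPENDIX A

### RESULTS ON DETERMINANTS

All matrices here are symmetric and of order $n$. The first lemma is from [7], and the other two are standard.

**Lemma A.1.** Let $P$ maximize the determinant over a compact convex set $\mathcal H$ of positive definite matrices. Then $\operatorname{tr}(P^{-1}H)\le n$ for every $H\in\mathcal H$.

*Proof.* The derivative of $\log\det(P+t(H-P))$ at $t=0$ is $\operatorname{tr}(P^{-1}H)-n$. It cannot be positive. ∎

**Lemma A.2.** If $0\prec A\preceq B$ and $v\ne0$, then $\det B/\det A\ge B[v]/A[v]$.

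*Proof.* All eigenvalues of $A^{-1}B$ are at least 1, and the largest is at least $B[v]/A[v]$. ∎

**Lemma A.3.** If $A\succ0$ and $B\succeq0$, then
$$\det(A+B)/\det A\le\big(1+\operatorname{tr}(A^{-1}B)/n\big)^n .$$

*Proof.* Apply the inequality of arithmetic and geometric means to the eigenvalues of $I+A^{-1}B$. ∎
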